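# Nearly Optimal Graph Sparsification for Kullback-Leibler Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Measure propagation regularizes class probabilities by summing Kullback-Leibler divergences (KLD) over the edges of a graph. We determine, up to logarithmic factors, how far an undirected graph on $n$ vertices can be compressed while this regularizer is preserved. Suppose that all probabilities are at least $\delta$ and that a factor $1+\varepsilon$ may be lost. In the worst case,

$$n\cdot\min\left\{n,\ \frac{\delta^{-1/(1+\varepsilon)}}{\min(\varepsilon,1)^{2}}\right\}$$

edges are necessary and sufficient, up to powers of $\log(1/\delta)$. Thus the linear-size sparsifiers available for squared loss have no counterpart for KLD when probabilities can be small. For arbitrary data structures on unweighted graphs, the optimal number of bits obeys the same formula with exponent $1/(1+\varepsilon)^2$, up to a further factor $\log n$. An optimal data structure is a sparse graph with a modified loss. We prove corresponding bounds for the optimal value of the semi-supervised objective, with no floor on the probabilities, when $\varepsilon$ is fixed, there is no entropy term and the regularization weight is at most $1/n$. Finally, an $f$-divergence with positive curvature at 1 admits linear-size sparsifiers if and only if it is bounded. All our upper bounds are attained by ordinary spectral sparsifiers and hold for any number of classes. The lower bounds use two classes.

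**Keywords:** graph-based semi-supervised learning, measure propagation, graph sparsification, sketching, $f$-divergences

## 1. Introduction

Graph-based semi-supervised learning (SSL) infers labels from the similarities among many unlabeled samples. The full similarity graph is usually too large to store, so most of its edges are discarded before learning begins. One would like to know how many must be kept for the learning problem to remain essentially the same.

For squared loss the answer is known. Every graph on $n$ vertices has a reweighted subgraph with $O(n/\varepsilon^2)$ edges that preserves its Laplacian quadratic form within a factor $1+\varepsilon$ (Batson et al., 2012). No data structure is substantially smaller (Andoni et al., 2016; Carlson et al., 2019). These *spectral sparsifiers* give a principled way to scale Laplacian methods (Sadhanala et al., 2016; Calandriello et al., 2018).

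Subramanya and Bilmes (2011) argued that classification is better served by KLD, in part because it responds to relative errors in small probabilities. Their algorithm, *measure propagation*, was designed for very large problems, and they ran it on 120 million vertices using a 10-nearest-neighbor graph. On much smaller text problems, tuning selected 1000 neighbors. They identify the choice of graph as crucial and leave it to experiment. To our knowledge, no theory has described how well a sparse graph can represent a dense one under their regularizer.

In this paper we answer that question in the worst case. The sensitivity of KLD to small probabilities has a price: the degree must grow as a power of the reciprocal of the smallest probability. Our contributions, all for undirected graphs, are as follows.

1. We determine the number of edges needed to preserve the KLD regularizer when all probabilities are at least $\delta$, at every accuracy and up to powers of $\log(1/\delta)$ (Theorem 4). For $\delta=1/n$, a factor 2 takes $n^{3/2}$ edges, up to logarithms.

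2. We determine, up to logarithms, the number of bits needed by an arbitrary data structure for unweighted graphs (Theorem 5). In the same example it is $n^{5/4}$. Hence a sparse graph that keeps the original loss is polynomially suboptimal, which does not happen for squared loss.

3. We give a convex reformulation of the SSL objective that can be sparsified. For fixed accuracy, unweighted graphs, no entropy term and regularization weight at most $1/n$, it is a nearly optimal way to store the optimal values for all label sets (Theorem 8). No floor on the probabilities is assumed.

4. Among $f$-divergences with positive curvature at 1, we show that exactly the bounded ones have linear-size sparsifiers. Under a smoothness condition we find the optimal error with $nd$ edges up to a factor $\sqrt{\log d}$ (Theorems 9 and 10).

## 2. Graph Regularizers and Their Compression

Let $G$ be an undirected graph on $V=\{1,\dots,n\}$, $n\ge2$, with weights $w_{ij}\ge0$ and no loops. A *field* $\mathrm p=(p_1,\dots,p_n)$ assigns to each vertex a probability distribution on a finite set $\mathrm Y$ of classes. For a symmetric cost $\psi$ on pairs of non-negative numbers, put

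$$\psi_G(\mathrm p)=\sum_{i<j}w_{ij}\sum_{y\in \mathrm Y}\psi\big(p_i(y),p_j(y)\big).$$

The two basic costs are

$$J(a,b)=(a-b)\log\frac ab \qquad\text{and}\qquad h(a,b)=(\sqrt a-\sqrt b)^2,$$

with $J(0,0)=0$. Thus $J_G(\mathrm p)=\sum_{i,j}w_{ij}D_{KL}(p_i\|p_j)$, and $h_G$ is the corresponding sum of squared Hellinger distances. Given labels $r_i$ on a set $V_l$ of $l$ vertices, the objective of Subramanya and Bilmes (2011), in its non-negative form, is

$$\mathcal C_G(\mathrm p)=\sum_{i\in V_l}D_{KL}(r_i\|p_i)+\mu J_G(\mathrm p)+\nu\sum_{i\in V}D_{KL}(p_i\|u).$$

Here $u$ is the uniform distribution, $\mu>0$ and $\nu\ge0$.

We write $A\approx_K B$ if $B/K\le A\le KB$. A *$\delta$-field* is a field, on any set of classes, in which every probability is at least $\delta$.

**Definition 1** *A weighted graph $H$ on $V$ is an $(\varepsilon,\delta)$-sparsifier of $G$ if $J_H(\mathrm p)\approx_{1+\varepsilon}J_G(\mathrm p)$ for all $\delta$-fields. Let $\mathrm{Edges}(n,\varepsilon,\delta)$ be the least number of edges that suffices for every $G$.*

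*A sketch encodes each unweighted graph on $V$ as a bit string of a fixed length. Let $\mathrm{Bits}(n,\varepsilon,\delta)$ be the least length for which a decoder, given the string and any $\delta$-field $\mathrm p$, can return $J_G(\mathrm p)$ within a factor $1+\varepsilon$.*

The graph $H$ need not be a subgraph of $G$, and the encoder and decoder may use unlimited computation. Throughout,

$$0<\delta\le\tfrac18,\qquad R=\log(1/\delta),\qquad \theta=\min(\varepsilon,1).$$

Logarithms are natural. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

We call $H$ an *$\eta$-spectral approximation* of $G$ if

$$\Big|\sum_{i<j}(w^H_{ij}-w_{ij})|z_i-z_j|^2\Big|\le\eta\sum_{i<j}w_{ij}|z_i-z_j|^2$$

for all real vectors $z$, and hence for all complex ones. We use the following theorem of Batson et al. (2012): for $0<\eta<1$, every graph has a reweighted subgraph with at most $Cn/\eta^2$ edges that is an $\eta$-spectral approximation, and it can be found in deterministic polynomial time.

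## 3. Sparsifying the KLD Regularizer

With $t=\log(a/b)$ we have

$$h(a,b)=4\sqrt{ab}\,\sinh^2(t/4),\qquad J(a,b)=g(t)\,h(a,b),\qquad g(t)=t\coth(t/4). \tag{1}$$

Since $4\le g(t)\le|t|+4$, a spectral approximation preserves $J_G$ on $\delta$-fields within a factor $O(R)$. This classical comparison does not improve as $\eta\to0$. To benefit from a more accurate approximation, we apply it to complex powers of the probabilities.

For a three times continuously differentiable function $\varphi$ on $\mathbb R$, put $\|\varphi\|^2=\int(\varphi^2+(\varphi''')^2)\,dt$.

**Lemma 2 (Transfer)** *Let $\lambda\in\mathbb R$, let $\varphi$ be real and even with $\|\varphi\|<\infty$, and let*

$$\psi(a,b)=\lambda h(a,b)+\sqrt{ab}\,\big(\varphi(\log(a/b))-\varphi(0)\big),$$

*where the last term is zero if $ab=0$. If $H$ is an $\eta$-spectral approximation of $G$, then for every field*

$$|\psi_H(\mathrm p)-\psi_G(\mathrm p)|\le C\eta\,(|\lambda|+\|\varphi\|)\,h_G(\mathrm p).$$

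**Proof** Write $\varphi(t)=\int\rho(\xi)\cos(\xi t)\,d\xi$. The function $(1+\xi^2)^2/(1+\xi^6)$ is integrable, so the Cauchy-Schwarz inequality and Plancherel's theorem give $\int(1+\xi^2)|\rho(\xi)|\,d\xi\le C\|\varphi\|$. Define

$$h^\xi(a,b)=\big|a^{1/2+\mathrm i\xi}-b^{1/2+\mathrm i\xi}\big|^2=h(a,b)+2\sqrt{ab}\,(1-\cos\xi t).$$

By (1), $h\ge\sqrt{ab}\,t^2/4$, and therefore $h^\xi\le(1+4\xi^2)h$. Apply the spectral approximation to $z_i=p_i(y)^{1/2+\mathrm i\xi}$ and sum over $y$. This gives

$$|h^\xi_H(\mathrm p)-h^\xi_G(\mathrm p)|\le\eta(1+4\xi^2)h_G(\mathrm p).$$

The lemma follows because $h=h^0$ and $\psi=\lambda h+\frac12\int\rho(\xi)(h-h^\xi)\,d\xi$. ■

The cost $J$ is not of this form, but it becomes so once large log-ratios are clipped. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. For $T>0$, define the *clipped cost at level $T$* by

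$$\bar J(a,b)=\big[g(T)+\chi(|t|-T)\,(g(t)-g(T))\big]\,h(a,b).$$

**Lemma 3** *Let $0<T\le R$.*

*(a) If $|\log(a/b)|\le R$, then $\bar J(a,b)\le J(a,b)\le(R/T)\,\bar J(a,b)$.*

*(b) If $H$ is an $\eta$-spectral approximation of $G$, then $|\bar J_H-\bar J_G|\le C\eta\,e^{T/2}\bar J_G$ on all fields.*

**Proof** On $(0,\infty)$, the function $g$ increases and $g(t)/t$ decreases. The bracket in the definition of $\bar J$ equals $g(t)$ for $|t|\le T$, and otherwise lies between $g(T)$ and $g(t)$. Since $g(R)/g(T)\le R/T$, this proves (a). It also shows that $\bar J\ge4h$.

For (b), apply Lemma 2 with $\lambda=g(T)$ and

$$\varphi(t)=4\sinh^2(t/4)\,\chi(|t|-T)\,(g(t)-g(T)).$$

The first three derivatives of $g$ are bounded. Thus $\varphi$ and $\varphi'''$ vanish for $|t|>T+1$, and elsewhere they are bounded by $Ce^{|t|/2}\big(1+\big||t|-T\big|\big)$. Integration gives $|\lambda|+\|\varphi\|\le Ce^{T/2}$. ■

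A spectral sparsifier of average degree $d$ has $\eta$ of order $d^{-1/2}$. By Lemma 3 it therefore handles log-ratios up to about $\log d$. Our first theorem shows that no graph does substantially better.

**Theorem 4 (Size of Sparsifiers, see Appendix A)** *For all $n\ge2$, $\varepsilon>0$ and $0<\delta\le1/8$,*

$$cR^{-5}N\le\mathrm{Edges}(n,\varepsilon,\delta)\le CR^2N,\qquad N=n\min\big\{n,\ \theta^{-2}\delta^{-1/(1+\varepsilon)}\big\}.$$

*The upper bound is attained by reweighted subgraphs. The lower bound holds for the complete graph and two classes.*

**Proof of the upper bound** Let $T=\min\{R,\,1+R/(1+\varepsilon)\}$, and let $H$ be a spectral sparsifier with $\eta=c\theta e^{-T/2}/R$. For small enough $c$, Lemma 3(b) gives $\bar J_H\approx_{1+\theta/R}\bar J_G$. By Lemma 3(a), $J_H$ and $J_G$ then agree on $\delta$-fields within the factor

$$\frac RT\Big(1+\frac\theta R\Big)=\frac{R+\theta}{T}\le1+\varepsilon.$$

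The graph $H$ has at most $CnR^2\theta^{-2}\delta^{-1/(1+\varepsilon)}$ edges, and never more than $n^2$. ■

The reason for the lower bound can be seen at a single vertex $v$ with $d$ neighbors in $H$. Give a rare class probability $1/2$ at $v$, somewhat less than $1/d$ at those neighbors, and $\delta$ elsewhere. The neighbors carry little mass, so their other edges cost little. The sparse graph then sees a log-ratio of about $\log d$ at $v$, while the complete graph sees $\log(1/\delta)$. Exchanging the two small values produces the opposite error, so rescaling $H$ cannot help.

## 4. Arbitrary Data Structures

The proof above loses the factor $R/T$ in both directions, because it passes from $J$ to $\bar J$ on $G$ and then back to $J$ on $H$. Keeping the clipped loss on $H$ avoids the second step. This changes the exponent, and the new exponent is optimal among all methods of compression.

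**Theorem 5 (Size of Sketches, see Appendix B)** *For all $n\ge2$, $\varepsilon>0$ and $0<\delta\le1/8$,*

$$cR^{-5}N'\le\mathrm{Bits}(n,\varepsilon,\delta)\le CR^2N'\log n,\qquad N'=n\min\big\{n,\ \theta^{-2}\delta^{-1/(1+\varepsilon)^2}\big\}.$$

*The lower bound holds for two classes.*

**Proof of the upper bound** Let $T=\min\{R,\,1+R/(1+\varepsilon)^2\}$ and $\eta=c\theta e^{-T/2}/R$. If $\eta^{-2}\ge n$, store $G$ itself.

Otherwise take an $\eta$-spectral sparsifier and round its weights to multiples of $\eta$. Each of its edges has weight 1 in $G$, so the result $H$ is a $2\eta$-spectral approximation. Its weights are $O(n)$, so each edge takes $O(\log n)$ bits.

For small enough $c$ we have $\bar J_H\approx_{1+\theta/(3R)}\bar J_G$. The decoder returns $\sqrt{R/T}\,\bar J_H(\mathrm p)$. By Lemma 3(a), this is correct within the factor

$$\sqrt{R/T}\,\Big(1+\frac{\theta}{3R}\Big)\le\sqrt{\frac{R+\theta}T}\le1+\varepsilon. \qquad ■$$

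Table 1 compares the two losses.

| Loss | Edges of a sparsifier | Bits of a sketch |
|---|---|---|
| Squared loss | $n$ | $n$ |
| KLD, probabilities at least $1/n$ | $n^{1+1/K}$ | $n^{1+1/K^2}$ |

Table 1: Worst-case size for a fixed approximation factor $K>1$, up to powers of $\log n$.

## 5. A Convex Reformulation

We now return to the SSL objective. The clipped cost need not be convex, and $\mathcal C_G$ imposes no floor on the probabilities. Both issues are resolved by a symmetric variant of the skew divergence of Lee (1999). For $T\ge1$, put

$$J^T(a,b)=(a-b)\log\frac{a+e^{-T}b}{b+e^{-T}a},$$

with $J^T(0,0)=0$. Let $\mathcal C^T_G$ be the objective with $J^T$ in place of $J$.

**Lemma 6 (see Appendix C)** *The cost $J^T$ is jointly convex. If $H$ is an $\eta$-spectral approximation of $G$, then $|J^T_H-J^T_G|\le C\eta\,e^{T/2}J^T_G$ on all fields.*

So for $\varepsilon\le1$, one subgraph with $O(ne^T/\varepsilon^2)$ edges preserves $\mathcal C^T_G$ for all fields, label sets and values of $\mu$ and $\nu$. The next theorem relates this objective to the original one.

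**Theorem 7 (Comparison of Optima, see Appendix C)** *Suppose that the non-zero weights of $G$ are at least 1 and its weighted degrees are at most $\Delta$. Let $S\ge2$ satisfy*

$$e^S>6S\Big(\Delta+\frac{1+\nu\log|\mathrm Y|}{\mu}\Big).$$

*Then for every label set and every $T\in[1,S]$,*

$$\min\mathcal C^T_G\le\min\mathcal C_G\le\frac{S+2}{T}\min\mathcal C^T_G.$$

When $\mu$ is small, it takes over the role of the floor $\delta$.

**Theorem 8 (Storing the SSL Problem, see Appendix C)** *Fix $\varepsilon>0$. Let $\nu=0$ and $\mu\le\min\{1/n,1/8\}$, and put*

$$R_\mu=\log(1/\mu),\qquad N''=n\min\big\{n,\ \mu^{-1/(1+\varepsilon)^2}\big\}.$$

*Consider sketches of unweighted graphs from which $\min\mathcal C_G$ can be recovered within a factor $1+\varepsilon$ for every label set. Their least length lies between $cR_\mu^{-3}N''$ and $C_\varepsilon R_\mu^3N''\log n$ bits. The lower bound uses two classes, with one label uniform and all other labels hard.*

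In particular, when $\mu=n^{-(1+\varepsilon)^2}$, no method improves on storing the adjacency matrix by more than logarithmic factors. For squared loss, $O_\varepsilon(n\log n)$ bits suffice for every $\mu$.

The sparse problem also yields a solution of the dense one. Suppose that $J^T_H\approx_KJ^T_G$ and that $\mathrm p$ minimizes $\mathcal C^T_H$. Let $p'_i=(1-\gamma)p_i+\gamma u$, where $0<\gamma<1$ and $\log(|\mathrm Y|/\gamma)\ge T\ge2$. We show in Appendix C that

$$\mathcal C_G(\mathrm p')\le\frac{\log(|\mathrm Y|/\gamma)}{T-1}\Big(K^2\min\mathcal C_G+\gamma\,l\log|\mathrm Y|\Big). \tag{2}$$

## 6. General $f$-Divergences

The same tools identify the property of KLD that prevents sparsification. Let $f$ be convex on $(0,\infty)$ with $f(1)=0$. Assume that $f$ is twice continuously differentiable near 1 and that $f''(1)>0$. On an undirected graph, the divergence $\sum_yq(y)f(p(y)/q(y))$ gives rise to the cost

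$$\psi(a,b)=aF(b/a),\qquad F(s)=f(s)+sf(1/s).$$

The function $F$ is convex and non-negative, and it decreases on $(0,1]$. We call the divergence *bounded* if $F(0)=\lim_{s\to0}F(s)$ is finite. In that case $\psi$ extends continuously to $[0,\infty)^2$.

**Theorem 9 (Dichotomy, see Appendix D)** *Let $f$ be as above.*

*(a) If the divergence is bounded, then for every $\varepsilon>0$ every graph $G$ has a reweighted subgraph $H$ with at most $C_{f,\varepsilon}\,n$ edges such that $\psi_H\approx_{1+\varepsilon}\psi_G$ on all fields.*

*(b) If it is unbounded, and $\psi_H\approx_K\psi_G$ on all positive two-class fields for some finite $K$, then $H$ contains every edge of $G$.*

In the bounded case, the error depends on how quickly $F$ approaches $F(0)$. Put

$$\Omega(s)=F(0)(1+s)-F(s),\qquad \Lambda(d)=\sup_{0<s\le1}\frac{\Omega(s)}{\sqrt{1+sd}}.$$

Let $\varepsilon_f(n,d)$ be the infimum of those $\varepsilon$ for which every $G$ on $n$ vertices has an $H$ with at most $nd$ edges and $\psi_H\approx_{1+\varepsilon}\psi_G$ on all fields.

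**Theorem 10 (Optimal Error, see Appendix D)** *Suppose in addition that the divergence is bounded, that $f$ is three times continuously differentiable, and that $|s^k\Omega^{(k)}(s)|\le C_f\,\Omega(s)$ for $k=1,2,3$ and $0<s\le1$. Then for all large enough $d$ and all $n\ge16d+1$,*

$$c_f\,\Lambda(d)\le\varepsilon_f(n,d)\le C_f\sqrt{\log d}\;\Lambda(d).$$

*For the $\alpha$-divergence, given up to scale by $f(s)=\alpha s+1-\alpha-s^\alpha$ with $0<\alpha\le1/2$, the error is $\Theta_\alpha(d^{-\alpha})$.*

Thus the $\alpha$-divergence needs degree of order $\varepsilon^{-1/\alpha}$. At $\alpha=1/2$, the Hellinger case, this is the familiar $\varepsilon^{-2}$. The exponent diverges as $\alpha\to0$, where the rescaled regularizer tends to $J_G$.

## 7. Connections to Other Approaches

### 7.1 Sparsification

Cut sparsifiers are due to Benczúr and Karger (1996), and spectral sparsifiers to Spielman and Teng (2011). Extensions cover two-variable predicates on finite domains (Filtser and Krauthgamer, 2017; Butti and Živný, 2020), sums of norms and generalized linear models (Jambulapati et al., 2023, 2024), and quantum cuts (Basu et al., 2026). The cost $J$ falls outside these settings. Theorem 9(b) is a continuous version of the obstruction known for predicates, in which one assignment isolates a single edge. The lower bound in Theorem 4 instead uses a whole neighborhood.

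The counting argument for small $\varepsilon$ in Appendix B follows the rigidity method of Carlson et al. (2019). Lemma 11 uses a standard device from discrepancy theory: choose one set at random and a second set according to the signs of the resulting sums.

Echave-Sustaeta Rodríguez et al. (2026) also connect spectral sparsification with KLD. They bound the divergence between two Gaussian models whose precision matrices are Laplacians, which is a different quantity from ours.

### 7.2 Hilbertian Divergences and Entropy Production

The maps $a\mapsto a^{1/2+\mathrm i\xi}$ are the spirals of Fuglede (2005). They underlie the kernels of Hein and Bousquet (2005) and the feature maps of Vedaldi and Zisserman (2012). Positive mixtures of the costs $h^\xi$, such as the Jensen-Shannon divergence, are squared Hilbert distances, so spectral sparsifiers preserve them immediately. KLD is not such a mixture. We use signed mixtures after clipping, and show that the loss caused by the signs is essentially unavoidable.

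For a single class, $J_G$ is the entropy production of a reversible Markov chain. Salez et al. (2023) proved that the log-Sobolev and modified log-Sobolev constants of such a chain differ by a factor at most logarithmic in its smallest transition probability. This is the closest precedent we know for the scale $\log d$ in Theorem 4. Their result concerns two constants of one chain, whereas we compare two graphs on all fields.

## 8. Discussion

### 8.1 Fast Construction

Our upper bounds use only the spectral approximation property. The nearly linear time algorithm of Spielman and Srivastava (2011) can therefore be used, with high probability, at the cost of a factor $O(\log n)$ in the number of edges.

### 8.2 Matrix-Valued Labels

Subramanya and Bilmes (2011, Section 9.1) suggest extending the objective to matrices. For two density matrices with eigenpairs $(a_x,u_x)$ and $(b_y,v_y)$, extend a cost by the formula $\sum_{x,y}|\langle u_x,v_y\rangle|^2\psi(a_x,b_y)$. Then $J$ becomes the symmetrized von Neumann relative entropy, and $h^\xi$ becomes the squared Frobenius distance between the $(1/2+\mathrm i\xi)$-th matrix powers. Pointwise inequalities and linear identities between costs survive this extension. The upper bounds of Theorems 4 and 5 therefore hold for density matrices with all eigenvalues at least $\delta$.

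### 8.3 Limitations

Our bounds are worst-case statements about objective values. They do not say that a nearest-neighbor graph classifies poorly on a particular data set. We have not treated directed graphs, and the exact powers of the logarithms remain open.

## 9. Conclusions

For undirected graphs and probabilities at least $\delta$, we have determined the size of sparsifiers for the KLD regularizer up to logarithmic factors, and likewise the size of sketches in the unweighted case. A graph of degree $d$ can represent probability ratios up to about $d$. Beyond that range some error is unavoidable, and the best exponent is obtained by combining a spectral sparsifier with a loss that saturates at the same scale.

## Appendix A. Lower Bounds for Sparsifiers

A two-class field is described by numbers $x_i\in[0,1]$, with $p_i=(x_i,1-x_i)$. Under KLD, an edge of unit weight costs

$$j(x,z)=(x-z)\Big(\log\frac{x}{1-x}-\log\frac z{1-z}\Big).$$

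For $0<z\le x\le1/2$, this formula gives

$$\log(1/x)-2\le2j(\tfrac12,x)\le\log(1/x),\qquad j(x,z)\le x\log(1/z). \tag{3}$$

Let $K_n$ be the complete graph with all weights $1/(n-1)$. If $H$ approximates $K_n$ within a factor $K$, then every weighted degree of $H$ lies in $[1/K,K]$. To see this, use a field that is constant except at one vertex.

### A.1 The Dependence on $\delta$

Let $K=1+\varepsilon$, and let $H$ be an $(\varepsilon,\delta)$-sparsifier of $G=K_n$. We show that the number $d$ of neighbors of any vertex $v$ in $H$ satisfies

$$d\ge cR^{-3}\min\{n,e^{R/K}\}. \tag{4}$$

Since $d\ge1$, we may assume that $R/K\ge8$. Put $L=R/K-7$ and $s=e^{-L}$, so that $\delta\le s\le1/2$. Suppose, for a contradiction, that

$$d\le(n-1)/R\qquad\text{and}\qquad K^2dsR\le1. \tag{5}$$

Let $\omega\ge1/K$ be the weighted degree of $v$ in $H$.

Let $\mathrm p$ take the value $1/2$ at $v$, the value $s$ on its neighbors in $H$, and $\delta$ elsewhere. By (3) and (5),

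$$2J_H(\mathrm p)\le\omega L+2KdsR\le\omega(L+2),\qquad 2J_G(\mathrm p)\ge(1-1/R)(R-2)\ge R-3.$$

Let $\mathrm q$ be obtained from $\mathrm p$ by exchanging $s$ and $\delta$. Then

$$2J_H(\mathrm q)\ge\omega(R-2),\qquad 2J_G(\mathrm q)\le L+\frac{dR}{n-1}+2dsR\le L+3.$$

Consequently

$$K^2\ge\frac{J_G(\mathrm p)}{J_H(\mathrm p)}\cdot\frac{J_H(\mathrm q)}{J_G(\mathrm q)}\ge\Big(\frac{R-3}{L+3}\Big)^2.$$

This is impossible, since $K(L+3)=R-4K<R-3$. So one of the inequalities in (5) fails. As $K\le R$, this proves (4).

### A.2 The Dependence on $\varepsilon$

The next lemma is used for sparsifiers, for sketches and for $f$-divergences. In it, $j$ is any symmetric non-negative cost that vanishes on the diagonal, and $j_G(x)=\sum_{i<v}w_{iv}\,j(x_i,x_v)$.

**Lemma 11** *Fix three values $x^+,x^\circ,x^-$, and put*

$$P=j(x^+,x^-),\qquad Q=j(x^\circ,x^-),\qquad \gamma=P-j(x^+,x^\circ).$$

*Assume that $\gamma>0$, that $G$ has weighted degrees at most $\Delta$, and that $|j_H-j_G|\le\varepsilon j_G$ on all assignments of these three values. Let $M_{iv}=w^H_{iv}-w_{iv}$. Then for any sets $S_v\subseteq V$ of size at most $d$ and any $0<\pi\le1/2$,*

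$$\frac1n\sum_v\sum_{i\in S_v}|M_{iv}|\le C\varepsilon\Delta\,\frac{P+Q/\pi}{\gamma}\sqrt{1+\pi d}. \tag{6}$$

**Proof** For disjoint sets $A$ and $B$, let $x^{A,B}$ equal $x^+$ on $A$, $x^\circ$ on $B$, and $x^-$ elsewhere. Checking each type of edge gives

$$j_G(x^{A,\emptyset})+j_G(x^{\emptyset,B})-j_G(x^{A,B})=(\gamma+Q)\sum_{i\in A,\,v\in B}w_{iv},$$

and the same identity holds for $H$. For $G$, the first two terms add up to at most $\Delta(P|A|+Q|B|)$. By the identity, $j_G(x^{A,B})$ obeys the same bound. Subtracting the two identities yields

$$\Big|\sum_{i\in A,\,v\in B}M_{iv}\Big|\le\frac{2\varepsilon\Delta}{\gamma}\big(P|A|+Q|B|\big).$$

Include each vertex in $A$ independently with probability $\pi$, and put $X_v=\sum_{i\in A}M_{iv}$. Apply the last bound with $B=\{v\notin A:X_v>0\}$ and with $B=\{v\notin A:X_v<0\}$. Since $M_{vv}=0$, the variable $X_v$ is independent of the event $v\notin A$. Taking expectations gives

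$$(1-\pi)\sum_v\mathbf E|X_v|\le\frac{4\varepsilon\Delta n}\gamma(P\pi+Q). \tag{7}$$

It remains to bound $\mathbf E|X_v|$ from below. The difference of two independent copies of $X_v$ has the law of $\sum_iM_{iv}\sigma_i\zeta_i$. Here the $\sigma_i$ are uniform signs, the $\zeta_i$ are Bernoulli variables with mean $2\pi(1-\pi)\in[\pi,2\pi]$, and all are independent. Put $Z=\sum_{i\in S_v}\zeta_i$. Then, with $0/0=0$,

$$\mathbf E|X_v|\ge c\,\mathbf E\Big(\sum_iM_{iv}^2\zeta_i\Big)^{1/2}\ge c\sum_{i\in S_v}|M_{iv}|\;\mathbf E\frac{\zeta_i}{\sqrt Z}\ge\frac{c\,\pi}{\sqrt{1+2\pi d}}\sum_{i\in S_v}|M_{iv}|.$$

The three steps use Khintchine's inequality, the Cauchy-Schwarz inequality, and Jensen's inequality conditionally on $\zeta_i=1$. Substitution in (7) proves the lemma. ■

**Lemma 12** *Suppose that $G=K_n$, that $H$ has at most $nd/4$ edges with $0<d\le(n-1)/4$, and that all weighted degrees of $H$ are at least $1/2$. Then the sets $S_v$ can be chosen so that the left side of (6) is at least $1/8$.*

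**Proof** At least half of the vertices have at most $d$ neighbors in $H$. For each such $v$, let $S_v$ be its set of neighbors. Then $\sum_{i\in S_v}M_{iv}\ge1/2-d/(n-1)\ge1/4$. Take the other sets empty. ■

For KLD, choose $x^+=1/2$, $x^\circ=2\delta$, $x^-=\delta$ and $\pi=\delta$. Since $\delta\le1/8$, we have $P\le R/2$, $Q\le\delta$ and $\gamma\ge(\log2)/4$. The right side of (6) is then at most $C\varepsilon\Delta R\sqrt{1+\delta d}$. Hence there is an absolute constant $c_0\in(0,1)$ with the following property. Whenever

$$\varepsilon\le c_0/R\qquad\text{and}\qquad d\le d_0:=\frac{c_0^2}{\delta\varepsilon^2R^2}, \tag{8}$$

the right side of (6) is at most $\Delta/100$, even with $3\varepsilon$ in place of $\varepsilon$.

**Proof of the lower bound in Theorem 4** Suppose that $\varepsilon\le c_0/R$. By Lemmas 11 and 12 with $\Delta=1$, every sparsifier of $K_n$ has more than $\frac n4\min\{(n-1)/4,\,d_0\}\ge cR^{-2}N$ edges. If $\varepsilon>c_0/R$, then $\theta^{-2}\le CR^2$, and (4) gives at least $cR^{-5}N$ edges. ■

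## Appendix B. Lower Bounds for Sketches

Put $D=(1+\varepsilon)^2$. Two graphs with the same sketch satisfy $J_H\approx_DJ_G$ on all $\delta$-fields.

### B.1 The Dependence on $\delta$

We show that

$$\mathrm{Bits}(n,\varepsilon,\delta)\ge cR^{-3}\,n\min\{n,e^{R/D}\}. \tag{9}$$

Set

$$L=R/D-15,\qquad s=e^{-L},\qquad q=\lceil6R\rceil,\qquad d=\Big\lfloor\frac{\min\{n,1/s\}}{qR}\Big\rfloor,\qquad b=qd.$$

If $d=0$, then $\min\{n,e^{R/D}\}\le CR^2$. Distinct subgraphs of a fixed matching need distinct sketches, because some field has zero cost on exactly one of them. This gives $\lfloor n/2\rfloor$ bits, which proves (9).

Now let $d\ge1$. Then $b\le n/R\le n/2$, $bsR\le1$ and $\delta\le s\le1/2$.

There is a family $\mathcal N$ of at least $2^{d/R}$ subsets of a $b$-element set, each of size $d$, whose pairwise intersections have size at most $d/R$. To construct it, identify a word in $\{1,\dots,q\}^d$ with its set of position-letter pairs. Let $k=\lfloor d/R\rfloor+1$. The fraction of words that agree with a given word in at least $k$ positions is at most

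$$\binom dkq^{-k}\le(eR/q)^k\le2^{-d/R}.$$

Greedy selection therefore yields the family.

Form $\lfloor n/(2b)\rfloor$ disjoint bipartite blocks with $b$ vertices on each side, and leave any other vertices isolated. Let each left vertex choose its neighborhood within its block from $\mathcal N$. There are at least $n/4$ left vertices, so we obtain at least $2^{nd/(4R)}$ graphs.

Suppose that two of these graphs, $G$ and $H$, differ at a left vertex $v$. Let $\mathrm p$ equal $1/2$ at $v$, $s$ on the neighbors of $v$ in $G$, and $\delta$ elsewhere. By (3),

$$2J_G(\mathrm p)\le d(L+2bsR)\le d(L+2),\qquad 2J_H(\mathrm p)\ge d(1-1/R)(R-2)\ge d(R-3).$$

Since $D(L+2)=R-13D<R-3$, the two graphs have different sketches. The length is therefore at least $nd/(4R)$, which proves (9).

### B.2 The Dependence on $\varepsilon$

**Proof of the lower bound in Theorem 5** If $\varepsilon>c_0/R$, the claim follows from (9).

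Otherwise let $b=\min\{n,\lfloor d_0\rfloor\}$, with $d_0$ as in (8). We have $b\ge2$ because $d_0\ge1/\delta$. Form $\lfloor n/b\rfloor$ disjoint blocks of size $b$, and consider all graphs whose edges lie within blocks. The number $m$ of available pairs is at least $nb/8$.

Two such graphs with the same sketch satisfy $|J_H-J_G|\le3\varepsilon J_G$. Apply Lemma 11 with $\Delta=d=b$, taking $S_v$ to be the block of $v$, or empty if there is none. By (8), the graphs differ in at most $nb/200\le m/25$ pairs. A Hamming ball of radius $m/25$ in $\{0,1\}^m$ has at most $2^{m/2}$ elements. The length of the sketch is therefore at least $m/2\ge cR^{-2}N'$. ■

## Appendix C. Proofs for the Convex Reformulation

With $t=\log(a/b)$, we have $J^T(a,b)=(a-b)\,\ell(t,T)$, where

$$\ell(t,T)=2\operatorname{artanh}\big(\tanh(t/2)\tanh(T/2)\big),\qquad \frac{\partial\ell}{\partial t}=\frac{\sinh T}{\cosh T+\cosh t}.$$

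For non-negative arguments, $\ell$ is symmetric, increasing and concave in each variable. It vanishes when either variable is zero, and $\ell(t,T)\le\min\{t,T\}$. Also $\ell(T,T)=\log\cosh T\ge T-1$. These facts give, for $S\ge T$,

$$J^T\le J,\qquad J^T(a,b)\le T|a-b|,\qquad J^S\le\frac STJ^T, \tag{10}$$

and, for $S\ge T\ge2$,

$$J(a,b)\le\frac S{T-1}J^T(a,b)\quad\text{if }|\log(a/b)|\le S. \tag{11}$$

**Proof of Lemma 6** Put $\tau=e^{-T}$. Then $J^T(a,b)=J(a+\tau b,\,b+\tau a)/(1-\tau)$, which is jointly convex. Since $\operatorname{artanh}x\ge x$ for $x\ge0$,

$$J^T(a,b)\ge2\tanh(1/2)\,\frac{(a-b)^2}{a+b}\ge c\,h(a,b).$$

The cost $J^T$ has the form in Lemma 2, with $\lambda=T$ and the smooth even function

$$\varphi(t)=2\sinh(t/2)\,\ell(t,T)-2T\cosh(t/2).$$

Let $\zeta(x)=\log(1+e^x)$. For $t\ge0$,

$$\varphi(t)=-2\sinh(t/2)\big(\zeta(T-t)-\zeta(-T-t)\big)-2Te^{-t/2}.$$

The first three derivatives of $\zeta$ are bounded in absolute value by $\zeta$. Thus, for $t\ge0$,

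$$|\varphi(t)|+|\varphi'''(t)|\le Ce^{t/2}\zeta(T-t)+CTe^{-t/2}.$$

The integral of $e^{-x}\zeta(x)^2$ over $\mathbb R$ is finite, so $\|\varphi\|\le Ce^{T/2}$. Lemma 2 completes the proof. ■

**Proof of Theorem 7** The first inequality follows from (10). For the second, let $\mathrm p$ minimize $\mathcal C^S_G$. A minimizer exists by compactness and lower semicontinuity. Put $\sigma=e^{-S}$. We claim that $p_v(y)\ge\sigma p_i(y)$ for every edge $\{i,v\}$ and every class $y$.

Suppose instead that $x=p_v(y)<\sigma a$, where $a=p_i(y)$. Replace $p_v$ by $(1-z)p_v+z\mathbf e_y$, where $\mathbf e_y$ is the point mass at $y$. We bound the right derivative of each term of the objective at $z=0$.

The label term at $v$, if there is one, increases by at most $-\log(1-z)$, so its derivative is at most 1.

A non-negative convex function on $[0,1]$ has right derivative at 0 no larger than its value at 1. The entropy term therefore contributes at most $\nu\log|\mathrm Y|$. By the same fact and (10), the edge terms other than the one for class $y$ on $\{i,v\}$ contribute at most $2\mu\Delta S$ in total.

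For that remaining term, put $\rho=x/a<\sigma\le e^{-2}$. Direct differentiation gives

$$(1-x)\frac{\partial}{\partial x}J^S(a,x)\le-(1-x)\frac{(1-\rho)(1-\sigma^2)}{(\rho+\sigma)(1+\sigma\rho)}\le-\frac1{3\sigma}.$$

Since $w_{iv}\ge1$, the total derivative is at most

$$1+\nu\log|\mathrm Y|+2\mu\Delta S-\mu e^S/3<0.$$

This contradicts minimality and proves the claim.

On every edge and for every class, the two probabilities are therefore both zero or have log-ratio at most $S$ in absolute value. By (11) and then (10),

$$\min\mathcal C_G\le\mathcal C_G(\mathrm p)\le\frac S{S-1}\min\mathcal C^S_G\le\frac{S^2}{(S-1)T}\min\mathcal C^T_G.$$

Finally, $S^2/(S-1)\le S+2$ for $S\ge2$. ■

**Proof of (2)** We have $\mathcal C^T_G(\mathrm p)\le K^2\min\mathcal C^T_G\le K^2\min\mathcal C_G$. The uniform field has objective at most $l\log|\mathrm Y|$. By convexity, $\mathcal C^T_G(\mathrm p')\le K^2\min\mathcal C_G+\gamma\,l\log|\mathrm Y|$. Every entry of $\mathrm p'$ is at least $\gamma/|\mathrm Y|$, so (11) applies with $S=\log(|\mathrm Y|/\gamma)$. ■

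**Proof of Theorem 8** Write $R=R_\mu$ and $D=(1+\varepsilon)^2$.

*Upper bound.* Here $\Delta+1/\mu\le2/\mu$. Take $S=R+\log R+C_\varepsilon$ and $T=1+(S+2)/D$. For large enough $C_\varepsilon$, the hypothesis of Theorem 7 holds and $T\le S$.

Put $\eta=ce^{-T/2}/S$. As in Theorem 5, store $G$ if $\eta^{-2}\ge n$, and otherwise store a rounded spectral sparsifier $H$. Since $\eta^{-2}\le C_\varepsilon R^3\mu^{-1/D}$, the length is as claimed.

By Lemma 6, the objectives $\mathcal C^T_H$ and $\mathcal C^T_G$ agree within the factor $\sqrt{(S+3)/(S+2)}$ if $c$ is small enough. The decoder returns $\sqrt{(S+2)/T}\,\min\mathcal C^T_H$. By Theorem 7, this is correct within the factor $\sqrt{(S+3)/T}\le1+\varepsilon$.

*Lower bound.* Use the parameters and graphs of Appendix B.1 with $\delta=\mu$.

If $d=0$, use the subgraphs of a matching. When only the two ends of a possible edge are labeled, with different classes, the optimum is zero exactly when that edge is absent. So all these graphs need distinct sketches.

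If $d\ge1$, let $G$ and $H$ differ at the left vertex $v$. Give $v$ the label $(1/2,1/2)$, and leave its neighbors in $G$ unlabeled. Give all other vertices of its block the label $(0,1)$. Leave the rest of the graph unlabeled.

For $G$, use the value $1/2$ at $v$, the value $s$ on its neighbors, and $\mu/b\le s$ elsewhere. The label terms total at most $4\mu$. Since $b\le1/\mu$, we have $\log(b/\mu)\le2R$. Thus (3) gives

$$\min\mathcal C_G\le4\mu+\mu d\,(L/2+2bsR)\le\frac{\mu d}2(L+12).$$

In $H$, the vertex $v$ has $d'\ge(1-1/R)d$ neighbors with label $(0,1)$. Consider any field, and let $x$ be its value at $v$. A labeled neighbor with value $z$ contributes, through its label and its edge to $v$, at least

$$z+\mu\big(x\log(x/z)-x\big)\ge\mu xR,$$

where the left side is minimized at $z=\mu x$. By Pinsker's inequality, the label of $v$ contributes at least $2(x-1/2)^2$.

Put $\beta=\mu d'R$. Then $\beta\le1/R$, because $d\le n/(qR)$ and $\mu n\le1$. Hence

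$$\min\mathcal C_H\ge\min_{x\in\mathbb R}\big[2(x-\tfrac12)^2+\beta x\big]=\frac\beta2-\frac{\beta^2}8\ge\frac{\mu d}2(R-2).$$

Since $D(L+12)=R-3D<R-2$, the two graphs have different sketches. The count in Appendix B.1 completes the proof. ■

## Appendix D. Proofs for $f$-Divergences

**Proof of Theorem 9** (a) The ratio $\psi/h$ depends only on $t=\log(a/b)$, and it is even, continuous and positive. Its limit at $t=0$ is $4f''(1)$, and its limit at infinity is $F(0)$. Hence

$$c_fh\le\psi\le C_fh. \tag{12}$$

This ratio can be approximated uniformly, and so multiplicatively, by smooth even functions $\tilde g$ that equal $F(0)$ outside a bounded interval. The cost $\tilde gh$ has the form in Lemma 2, with $\lambda=F(0)$ and $\varphi(t)=4\sinh^2(t/4)(\tilde g(t)-F(0))$. Choose $\tilde g$ close enough to $\psi/h$, and then choose $\eta$ small enough. Both choices depend only on $f$ and $\varepsilon$, and an $\eta$-spectral sparsifier has the required property.

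(b) Suppose that an edge $\{i,v\}$ of weight $w>0$ in $G$ is missing from $H$. Let $W$ be the total weight of $H$. For $0<z<s<1/2$, consider the two-class field with value $1/2$ at $i$, value $z$ at $v$, and value $s$ elsewhere. Then $\psi_G\ge wF(2z)/2$.

Fix $s$ and let $z\to0$. The only edges of $H$ whose costs are not bounded are those at $v$. Each costs

$$sF(z/s)+O(1)\le sF(2z)+O(1)$$

per unit weight. Since $F(2z)\to\infty$, we get $\limsup_{z\to0}\psi_H/\psi_G\le2sW/w$. For small $s$ this is less than $1/K$, a contradiction. ■

**Proof of Theorem 10** The function $\Omega$ is concave, increases on $[0,1]$, and satisfies $\Omega(0)=0$, $\Omega(1)=2F(0)$ and $\Omega(s)=s\,\Omega(1/s)$. Constants in this proof may depend on $f$.

*Upper bound.* The function $\varphi_0(t)=e^{t/2}\Omega(e^{-t})$ is even, and

$$\psi=F(0)h-\sqrt{ab}\,\big(\varphi_0(t)-\varphi_0(0)\big).$$

Let $T=\log d$, and let $\tilde\psi$ be obtained by replacing $\varphi_0$ with $\varphi(t)=\chi(|t|-T)\varphi_0(t)$. The two costs differ only when $|t|>T$, and there

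$$|\psi-\tilde\psi|\le\max(a,b)\,\Omega(1/d)\le C\,\Omega(1/d)\,h.$$

The hypothesis on the derivatives gives

$$\|\varphi\|^2\le C\int_0^{T+1}e^t\,\Omega(e^{-t})^2\,dt\le Cd\,\Lambda(d)^2\log d. \tag{13}$$

Take a spectral sparsifier with at most $nd$ edges and $\eta=C/\sqrt d\le1/2$. By Lemma 2 and (12),

$$|\psi_H-\psi_G|\le C\Big(\Omega(1/d)+\frac{1+\|\varphi\|}{\sqrt d}\Big)\psi_G\le C\sqrt{\log d}\;\Lambda(d)\,\psi_G. \tag{14}$$

If the last coefficient is at most $1/2$, the upper bound follows. If not, it follows from (12), which shows that $H$ is always accurate within a constant factor.

*Lower bound.* Since $\Lambda\le2F(0)$, we may assume that $\varepsilon\le1$. Let $G=K_n$ and $j(x,z)=\psi(x,z)+\psi(1-x,1-z)$. For $0<s\le1/2$, take $x^+=1$, $x^\circ=s$, $x^-=0$ and $\pi=s$. Then

$$P=2F(0),\qquad \gamma=\Omega(s),\qquad Q=sF(0)+F(1-s)\le2sF(0),$$

where the last step uses the convexity of $F$. Lemmas 11 and 12, with $4d$ in place of $d$, give $\varepsilon\ge c\,\Omega(s)/\sqrt{1+sd}$. The range $1/2<s\le1$ is covered by the inequality $\Omega(s/2)\ge\Omega(s)/2$. Hence $\varepsilon\ge c\Lambda(d)$.

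*The $\alpha$-divergence.* Here $\Omega(s)=s^\alpha+s^{1-\alpha}$, so $\Lambda(d)=\Theta(d^{-\alpha})$. For $\alpha<1/2$, the integral in (13) is $O(d^{1-2\alpha})$, and the first inequality in (14) gives error $O(d^{-\alpha})$. For $\alpha=1/2$ we have $\psi=h$, and the spectral guarantee applies directly. ■
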